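# Nearly Minimax Regret for Online Experimentation under a Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponte and Ferecatu (2026) use a privacy budget $\gamma$ to limit what a displayed ad or recommendation reveals about a visitor's segment. With $K$ arms, $J$ segments and $T$ visitors, they bound the regret of private $\varepsilon$-greedy by $TK/(K-1+e^\gamma)+O(\sqrt{(K+e^\gamma)JT\log T})$. Under the same limit on inference about the segment, we obtain

$$T\,\frac{m-1}{m-1+e^\gamma}+2\sqrt2\,(1+\rho\sqrt J)\sqrt{KT},\qquad m=\min\{J,K\},\quad \rho=1-e^{-\gamma}.$$

The linear coefficient is exact in the worst case. The second term bounds the regret against the best private display rule. For i.i.d. segments and $T$ above an explicit threshold, this term is minimax optimal up to a constant when $K\le J$, and up to $O((\log J)^{1/4})$ for every $K$. The logarithmic factor does occur. If $K\ge J^2(\log J)^4$, $KJ^4\le T\le J^{O(1)}$ and $(\log J)/\sqrt J\le\gamma\le O(1)$, the minimax regret against the best private rule has order $\rho\sqrt{JKT}/(\log J)^{1/4}$.

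## 1. Introduction

A personalized page says something about the person who receives it. Suppose an online pharmacy assigns Noor to its segment of new parents and learns that this segment responds to a banner for infant formula. A tracker that sees the banner on Noor's screen learns about Noor even if no click follows. The pharmacy can weaken this inference by sometimes showing the banner to other segments, but it loses clicks by doing so.

Ponte and Ferecatu (2026) quantify this loss. They require that a display change the tracker's odds between two segments by a factor of at most $e^\gamma$. They meet the requirement with an $\varepsilon$-greedy policy that explores with probability at least $\varepsilon_\gamma=K/(K-1+e^\gamma)$. For their constant strategy, the segment-specific regret bound in their appendix is

$$T\varepsilon_\gamma+4\sqrt2\,\sqrt{KJT\log T/\varepsilon_\gamma}. \tag{1}$$

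Their dynamic strategy has a bound of order $(JK\log T)^{1/3}T^{2/3}$ until the budget binds, and it then accrues the same linear term. These bounds leave open how much of the loss is forced by privacy and how much comes from $\varepsilon$-greedy.

Our first contribution is a strategy that improves both terms of (1), for every budget and every arrival sequence (Theorem 1). Its linear term depends on $\min\{J,K\}$ instead of $K$. Its learning term has no logarithm and stays bounded as $\gamma$ grows. It also shrinks as protection becomes stronger: for $\gamma\le J^{-1/2}$ it is $O(\sqrt{KT})$, however many segments there are.

Second, we prove lower bounds for all private strategies (Theorem 2). The linear coefficient cannot be lowered. For long enough experiments, the learning term is optimal up to a constant if $K\le J$, and up to $O((\log J)^{1/4})$ in general.

Third, we show that the logarithm in the lower bound cannot be removed. With many more arms than segments, and in the range of horizons and budgets given in the abstract, a screening strategy attains that bound (Theorem 3).

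Section 2 discusses earlier work. Sections 3–5 state the three results, and Section 6 concludes. The proofs are in the appendices.

## 2. Related work on privacy and constrained experimentation

### 2.1. Privacy protection in bandits

Hannun et al. (2019) observed that $\varepsilon$-greedy exploration makes the chosen action differentially private. Shariff and Sheffet (2018) showed that hiding a context from an observer of the action can force linear regret. Much later work therefore uses guarantees under which the visitor's own action is hidden, such as joint privacy (Luu 2026) or local privacy of the reports sent to the learner (Richard 2026). Those guarantees do not cover a tracker that sees the display.

Optimality properties of randomized response are classical (Kairouz et al. 2016), and our linear coefficient is an elementary fact of that kind. Our main concern is the cost of learning.

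### 2.2. Learning under constraints

Regret against the best feasible policy is standard in work on fair personalization (Celis and Vishnoi 2017). The closest algorithm to ours is that of Chen et al. (2019), who run follow-the-regularized-leader over a polytope that couples the contexts. Their constraint is a minimum exposure rate, but their argument would give a learning term $O(\sqrt{JKT\log K})$ here. We gain the factor $\rho$ by applying the square-root regularizer (Audibert and Bubeck 2009, Zimmert and Seldin 2021) separately to the shared and the personalized parts of a display rule.

The logarithmic factor comes from the fact that an $\ell_1$ norm is slightly easier to estimate than the underlying vector (Lepski et al. 1999, Cai and Low 2011, Jiao et al. 2018). Kong et al. (2020) study a related gap between valuing and learning a bandit policy. We borrow moment matching and trigonometric approximation from this literature. Our screening strategy also uses Clarkson's (1995) method of sampling constraints and adding the violated ones.

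## 3. The regret of private experimental output

### 3.1. Experimentation and the privacy guarantee

There are $J\ge2$ segments, $K\ge2$ arms and a known number $T$ of visitors. Visitor $t$ belongs to segment $S_t$, is shown arm $A_t$, and produces a click $R_t\sim\mathrm{Bernoulli}(\mu_{A_t}(S_t))$. The means are unknown. For a budget $\gamma>0$, write

$$\lambda=e^\gamma,\qquad \rho=1-1/\lambda,\qquad m=\min\{J,K\}.$$

A *display rule* $\pi$ gives a distribution $\pi(\cdot|s)$ over arms for each segment. It is *private* if

$$\pi(a|s)\le\lambda\,\pi(a|s')\quad\text{for all }a,s,s'. \tag{2}$$

A *private strategy* chooses a private rule $\pi_t$ from the history before visitor $t$ arrives, and then draws $A_t\sim\pi_t(\cdot|S_t)$. Given the history, the display multiplies the odds between any two segments by at most $e^\gamma$. This is the segment-level guarantee that Ponte and Ferecatu seek, and both of their strategies satisfy (2).

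### 3.2. Two sources of regret

As in (1), total regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_a\mu_a(S_t)-R_t\Big].$$

Suppose the segments are i.i.d. with distribution $p$. Let $V(\pi)=\sum_{s,a}p_s\pi(a|s)\mu_a(s)$, and let $V^*$ be its maximum over private rules. Then

$$\mathrm{Reg}(T)=T\underbrace{\Big[\sum_sp_s\max_a\mu_a(s)-V^*\Big]}_{\text{price of privacy}}+\underbrace{\mathbb E\sum_{t=1}^T\big[V^*-V(\pi_t)\big]}_{\text{learning regret }L(T)}.$$

Even a firm that knows $(p,\mu)$ pays the first term, so strategies differ only in $L(T)$. We write $L^*(T)$ for the infimum over private strategies of $\sup_{p,\mu}L(T)$.

### 3.3. The pooling strategy

We split a rule into a shared part and a personalized part, $\pi(a|s)=u_a+v_{a,s}$. The private rules are exactly those obtained from

$$\mathcal P=\Big\{(u,v)\ge0:\ v_{a,s}\le(\lambda-1)u_a\ \ \forall a,s,\quad \sum_a(u_a+v_{a,s})=1\ \ \forall s\Big\}.$$

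Each point of $\mathcal P$ clearly satisfies (2). Conversely, for a private rule take $u_a=\min_s\pi(a|s)$.

The *pooling strategy* learns the two parts at different rates. Set

$$\Psi(u,v)=-\frac2\eta\sum_a\sqrt{u_a}-\frac2{\eta'}\sum_{a,s}\sqrt{v_{a,s}},\qquad \eta=\sqrt{\frac2T},\quad \eta'=\sqrt{\frac{2J}{\rho T}}.$$

Let the vector $\hat\ell_t$ equal $(1-R_t)/\pi_t(A_t|S_t)$ in the two coordinates $u_{A_t}$ and $v_{A_t,S_t}$, and zero elsewhere. Visitor $t$ is served by the rule corresponding to

$$x_t=\arg\min_{x\in\mathcal P}\Big\{\sum_{i<t}\langle\hat\ell_i,x\rangle+\Psi(x)\Big\}.$$

This is a convex program in $K(J+1)$ variables. It requires no knowledge of segment sizes.

**Theorem 1.** *The pooling strategy is private. For every arrival sequence and every private rule $\pi$,*

$$\mathbb E\sum_{t=1}^T\Big[\sum_a\pi(a|S_t)\mu_a(S_t)-R_t\Big]\le2\sqrt2\,(1+\rho\sqrt J)\sqrt{KT}. \tag{3}$$

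*In particular, the right side bounds $L^*(T)$, and*

$$\mathrm{Reg}(T)\le T\,\frac{m-1}{m-1+e^\gamma}+2\sqrt2\,(1+\rho\sqrt J)\sqrt{KT}. \tag{4}$$

For $T\ge3$, each term of (4) is smaller than its counterpart in (1). With 80 arms, three segments and $\gamma=3$, the linear coefficient falls from 0.81 to 0.09. An arm that suits no segment can be withdrawn from everyone without revealing anything, whereas uniform exploration keeps displaying it.

Ponte and Ferecatu implement their guarantee by passing an intended arm through $K$-ary randomized response, which also hides that arm's label. A firm that keeps this exact mechanism still obtains (4), with $K$ in place of $m$ (Appendix A).

## 4. Limits on the performance of private strategies

**Theorem 2.** *Let the segments be i.i.d. The following bounds hold even if the firm knows $p$.*

*(a) There is an instance on which every private strategy has $\mathrm{Reg}(T)\ge T(m-1)/(m-1+e^\gamma)$ for all $T$.*

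*(b) There are universal constants $c,C>0$ such that, if $T\ge Ce^{2\gamma}J\,(m^3+K\log^2J)$, then*

$$L^*(T)\ge c\Big[\sqrt{KT}+\rho\sqrt{JmT}+\frac{\rho\sqrt{JKT}}{(\log J)^{1/4}}\Big]. \tag{5}$$

For these horizons, Theorems 1 and 2 give

$$L^*(T)\asymp\big(1+\min\{\gamma,1\}\sqrt J\big)\sqrt{KT}$$

whenever $K\le J$, or $\gamma\le J^{-1/2}$, or $J$ is bounded. In all other cases the two bounds differ by a factor $O((\log J)^{1/4})$.

The usual lower bound treats the segments as $J$ separate bandits. That argument does not apply here, because (2) couples the segments and also weakens the benchmark. We use two constructions instead. In the first, some segments force the firm to spread its displays over many arms, so it must learn all of them. In the second, one arm is valuable because its click rates differ more across segments, although their low-order moments look like those of the other arms.

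## 5. Experiments with many arms

Some optimal private rule uses at most $J$ arms. When $K$ is much larger than $J$, most of the work is therefore deciding which arms deserve further study. This can be done with fewer observations than learning how to personalize each arm.

**Theorem 3.** *Fix $D\ge7$. Let the segments be i.i.d. with unknown distribution, and suppose that*

$$K\ge J^2(\log J)^4,\qquad KJ^4\le T\le J^D,\qquad \frac{\log J}{\sqrt J}\le\gamma\le D.$$

*Then, with constants depending only on $D$,*

$$L^*(T)\asymp\frac{\rho\sqrt{JKT}}{(\log J)^{1/4}}.$$

The exponent comes from a simple balance. Let $g=(\log J)^{-1/2}$. Experimenting with all arms on $gT$ visitors costs about $\rho\sqrt{gJKT}$. The data determine a typical arm's click profile to an accuracy worth $\rho\sqrt{JK/(gT)}$ per visitor, but they determine its value with only $g$ times that error. Screening mistakes of this size cost another $\rho\sqrt{gJKT}$ over the whole horizon.

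## 6. Discussion

The cost of a privacy budget has two parts that respond differently to protection. A smaller budget raises the price of privacy. It also leaves less personalization to learn, which lowers our bound on learning regret. Since the sets of private strategies are nested, the best attainable total regret never increases with $\gamma$. The interior ideal budget that Ponte and Ferecatu find for their constant strategy arises because that strategy ties exploration to privacy.

### 6.1. Limitations and future research

Our guarantee concerns a visitor's own display, given the history. It does not protect clicks, or a visitor's influence on later displays. We have not determined the rate for short horizons. A gap of order $(\log J)^{1/4}$ also remains outside the cases listed in Sections 4 and 5, notably when $J\ll K\ll J^2(\log J)^4$. Finally, the results are worst-case bounds, and we have not evaluated the strategies on field data.

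## Appendix A. Regret of the pooling strategy

The strategy is private because $x_t\in\mathcal P$ depends only on earlier visitors. On $\mathcal P$ we have $\sum_au_a\le1$ and $v_{a,s}\le\rho\,\pi(a|s)$. By Cauchy–Schwarz,

$$\sum_a\sqrt{u_a}\le\sqrt K,\qquad \sum_a\sqrt{v_{a,s}}\le\sqrt{\rho K}\quad\text{for each }s. \tag{6}$$

The set $\mathcal P$ contains a strictly positive point, and the square root has infinite slope at zero. Hence every $x_t$ is strictly positive.

Let $B_\Psi$ be the Bregman divergence of $\Psi$. The standard inequality for follow-the-regularized-leader (Lattimore and Szepesvári 2020, Theorem 28.5) states that, for $x\in\mathcal P$,

$$\sum_t\langle\hat\ell_t,x_t-x\rangle\le\Psi(x)-\Psi(x_1)+\sum_t\big[\langle\hat\ell_t,x_t-x_{t+1}\rangle-B_\Psi(x_{t+1},x_t)\big].$$

Consider a coordinate with rate $\eta$ and loss $\ell\ge0$ that moves from $y$ to $y'$. Put $d=\sqrt y-\sqrt{y'}$. Since $y-y'\le2d\sqrt y$, its contribution to the bracket is at most

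$$2\ell d\sqrt y-\frac{d^2}{\eta\sqrt y}\le\eta\,\ell^2y^{3/2}.$$

Given the history and $S_t=s$, the expected bracket is therefore at most

$$\eta\sum_a\frac{u_a^{3/2}}{\pi_t(a|s)}+\eta'\sum_a\frac{v_{a,s}^{3/2}}{\pi_t(a|s)}\le\eta\sqrt K+\eta'\rho\sqrt{\rho K}.$$

Under the same conditioning, $\langle\hat\ell_t,x\rangle$ has mean $1-\sum_a\pi(a|s)\mu_a(s)$, where $\pi$ is the rule of $x$. Using (6) to bound $\Psi(x)-\Psi(x_1)$, the left side of (3) is at most

$$\Big(\frac2\eta+\eta T\Big)\sqrt K+\Big(\frac{2J}{\eta'}+\eta'\rho T\Big)\sqrt{\rho K}=2\sqrt{2KT}+2\rho\sqrt{2JKT}.$$

For (4), choose a best arm for each segment. These choices comprise $m'\le m$ distinct arms. Randomized response over these $m'$ arms is private, and it shows each segment its best arm with probability $\lambda/(m'-1+\lambda)$. Apply (3) to this rule. ∎

To keep $K$-ary randomized response, restrict $\mathcal P$ by fixing every $u_a$ at $\bar u=1/(K-1+\lambda)$. Then $v_{\cdot,s}/((\lambda-1)\bar u)$ is a distribution over intended arms, and $\pi(\cdot|s)$ is its image under randomized response. The proof applies unchanged to this convex subset, with $K$-ary randomized response on the best arm as the comparator.

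## Appendix B. Lower bounds

### B.1. The linear term

Take $m$ equally likely segments and $\mu_a(s)=\mathbf 1\{a=s\}$. For a private rule and $s\le m$,

$$1\ge\pi(s|s)+\lambda^{-1}\sum_{a\le m,\ a\ne s}\pi(a|a).$$

Summing over $s$ gives $V(\pi)\le\lambda/(m-1+\lambda)$. This proves Theorem 2(a).

### B.2. Preliminaries

It suffices to prove the three terms of (5) separately. If the means do not depend on the segment, always showing the best arm is private. The classical bound for Bernoulli bandits then gives $L^*(T)\ge c\sqrt{KT}$ for $T\ge K$ (Auer et al. 2002, proof of Theorem 5.1). This also proves (5) for bounded $J$, so we assume that $J$ exceeds a large constant.

We may use fewer segments or arms than are available. Extra segments receive probability zero. Extra arms duplicate an existing arm, and merging duplicates preserves (2) and the value of a rule.

We bound the average regret under a prior on $\mu$. The history after visitor $t$ includes any randomization used to choose $\pi_{t+1}$.

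**Lemma 1.** *Let $\sigma$ be a uniform sign, independent of the other parameters, and let $\Delta\le1/4$. Suppose some arm–segment pairs have means $\frac12\pm\Delta\sigma$, with known orientations, and no other mean depends on $\sigma$. Let $\hat\sigma_t$ be the posterior mean of $\sigma$ after visitor $t$. If these pairs are displayed $n$ times in expectation up to a stopping time $\tau\le T$, then*

$$\mathbb E\max_{t\le\tau}|\hat\sigma_t|\le12\Delta\sqrt n.$$

*Proof.* Let $Z_t$ be the sum of the oriented outcomes $\pm(2R_i-1)$ from these pairs. Bayes' rule gives $\hat\sigma_t=\tanh(Z_t\operatorname{artanh}2\Delta)$, so $|\hat\sigma_t|\le3\Delta|Z_t|$. Given the parameters, each outcome has mean $2\Delta\sigma$ and variance at most one. Doob's inequality gives $\mathbb E\max_{t\le\tau}|Z_t|\le2\Delta n+2\sqrt n$. With $x=\Delta\sqrt n$, the quantity in the lemma is at most $\min\{1,6x^2+6x\}\le12x$. ∎

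### B.3. Forcing the firm to use many arms

**The instance.** Let $k$ be the largest power of two not exceeding $\min\{K,J/4\}$, so that $k\ge m/8$. Let $N=\lfloor J/4\rfloor$ and $\kappa=(\lambda-1)/(\lambda+1)\ge\rho/2$. Let $H_0\equiv1,H_1,\dots,H_{k-1}$ be the orthogonal $\pm1$ rows of a Hadamard matrix. We use $k$ arms and two kinds of segment.

- *Anchor segments* $(i,\pm)$, for $1\le i<k$, each have probability $1/(4(k-1))$. Their means are $\mathbf 1\{H_i(a)=\pm1\}$.
- *Uncertain segments* $[j,\pm]$, for $1\le j\le N$, each have probability $1/(4N)$. Their means are $\frac12\pm\Delta\sigma_{a,j}$.

The signs of the odd-numbered arms are independent and uniform, and $\sigma_{2b,j}=-\sigma_{2b-1,j}$. Set $\Delta=\frac1{24}\sqrt{kN/(2T)}$. The assumption on $T$ gives $\Delta\le1/(2k(\lambda+1))$.

In every segment, exactly half of the arms have the higher mean. Let $\pi^\circ$ give each of these arms probability $\lambda u^\circ$ and each other arm probability $u^\circ=2/(k(1+\lambda))$. This rule is private.

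For any private rule $\pi$, put $u_a=\min_s\pi(a|s)$ and $\delta_a=u_a-u^\circ$. We compare $\pi$ with $\pi^\circ$ on each kind of segment.

**Anchor segments.** Fix $i$. Let $\alpha$ and $\beta$ be the sums of $\delta_a$ over $\{H_i=1\}$ and over $\{H_i=-1\}$. Since $u_a\le\pi(a|s)\le\lambda u_a$, the rewards of $\pi$ in $(i,+)$ and $(i,-)$ are at most

$$\frac{\lambda}{1+\lambda}-\max\{-\lambda\alpha,\beta\}\qquad\text{and}\qquad\frac{\lambda}{1+\lambda}-\max\{-\lambda\beta,\alpha\}.$$

The rule $\pi^\circ$ earns $\lambda/(1+\lambda)$ in each. The combined shortfall of $\pi$ is thus at least

$$\max\{\alpha+\beta,\ -\lambda(\alpha+\beta),\ -(\lambda-1)\alpha,\ -(\lambda-1)\beta\}\ge\kappa(|\alpha|+|\beta|).$$

The inequality is immediate if $\alpha\beta\ge0$. If $\alpha>0>\beta$, average the first and last entries with weights $\kappa$ and $1-\kappa$. The remaining case is symmetric.

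We have $|\alpha|+|\beta|\ge\frac12(|\langle H_0,\delta\rangle|+|\langle H_i,\delta\rangle|)$. By orthogonality, $\sum_{i=0}^{k-1}|\langle H_i,\delta\rangle|\ge\sqrt k\,\|\delta\|_2\ge\|\delta\|_1$. Hence the anchor segments contribute at least $\kappa\|\delta\|_1/(8k)$ to $V(\pi^\circ)-V(\pi)$.

**Uncertain segments.** Their contribution to $V(\pi)$ is

$$\frac14+\frac{\Delta}{4N}\sum_{a,j}\sigma_{a,j}\big(\pi(a|[j,+])-\pi(a|[j,-])\big).$$

For $\pi^\circ$ this equals $\frac14+\kappa\Delta/2$. For $\pi=\pi_t$, each difference has absolute value at most $(\lambda-1)(u^\circ+|\delta_a|)$. Let $\bar\sigma$ be the average absolute posterior mean of the signs before visitor $t$. The conditional expectation of the contribution is at most

$$\frac14+\frac{\kappa\Delta\bar\sigma}2+\frac{\Delta(\lambda-1)\|\delta\|_1}4.$$

By the bound on $\Delta$, the last term is at most $\kappa\|\delta\|_1/(8k)$, so the loss in the anchor segments cancels it. Therefore

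$$\mathbb E[V^*-V(\pi_t)]\ge\frac{\kappa\Delta}2(1-\mathbb E\bar\sigma).$$

There are $kN/2$ independent signs, and each visitor informs at most one of them. Lemma 1 and Jensen's inequality give $\mathbb E\bar\sigma\le12\Delta\sqrt{2T/(kN)}=\frac12$. Thus

$$L^*(T)\ge\kappa\Delta T/4\ge c\rho\sqrt{JmT}.$$

### B.4. Hiding one valuable arm

We use Lemma 1 of Cai and Low (2011). For every even $d>0$, there are probability measures on $[-1,1]$ whose moments agree up to order $d$ and whose first absolute moments differ by $2\delta_d$. Here $\delta_d$ is the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $d$. Bernstein's theorem gives $\delta_d\ge c/d$.

**Parameters.** Let $N=\lfloor(J-1)/4\rfloor$, and let $d$ be the smallest even integer with $d\ge2\log(20N)$. Put

$$b=\frac{T}{4K\sqrt d},\qquad n=\Big\lceil\frac{2b}N\Big\rceil,\qquad M=\frac16\sqrt{\frac dn},\qquad \Delta=\frac1{96}\sqrt{\frac Nb}.$$

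The assumption on $T$ ensures that $b\ge1$, $d\le n\le3b/N$ and $\Delta\le M\le1/(4\lambda)$.

Scale the two measures to $[-M,M]$ and call them $\zeta_0$ and $\zeta_1$. Write their first absolute moments as $y-G$ and $y+2G$, where $G=2\delta_dM/3$. For $Y\in\mathbb R^N$, let $\bar Y=N^{-1}\sum_j|Y_j|$. Define

- $Q_0$ as $\zeta_0^{\otimes N}$ conditioned on $\bar Y\le y$;
- $Q_1$ as $\zeta_1^{\otimes N}$ conditioned on $\bar Y\ge y+G$.

By Hoeffding's inequality, each conditioning removes mass at most $e^{-cN/d^2}\le1/20$.

**The instance.** Arm 0 has mean $\frac12$ everywhere. The other $K-1$ arms have the following means.

| Segments | Probability of each | Mean of arm $a$ |
|---|---|---|
| one penalty segment | $1/3$ | $\frac12-(\lambda-1)(y+\Delta)/2$ |
| $N$ sign pairs, indexed by $j$ | $1/(6N)$ | $\frac12\pm\Delta\sigma_{a,j}$ |
| $N$ size pairs, indexed by $j$ | $1/(6N)$ | $\frac12\pm Y_{a,j}$ |

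The signs are uniform, and all signs and vectors $Y_a$ are independent. Under the prior $\mathbb P_0$, every $Y_a$ has law $Q_0$. The prior $\mathbb P_a$ differs only in that $Y_a$ has law $Q_1$.

For a private rule, let $w_a=\max_s\pi(a|s)$. Arm $a$ has probability at least $w_a/\lambda$ in the penalty segment. Its probabilities within a pair differ by at most $\rho w_a$. Write the difference in sign pair $j$ as $\rho w_ax_{a,j}$, with $|x_{a,j}|\le1$. Then

$$V(\pi)-\frac12\le\frac\rho6\sum_{a\ge1}w_a\Big[\bar Y_a-y-\Delta\Big(1-\frac1N\sum_j\sigma_{a,j}x_{a,j}\Big)\Big]. \tag{7}$$

Fix a strategy, and let $E_a$ be the event $\sum_{t\le T}w_{t,a}\le b$.

**Case 1: $\mathbb P_0(E_a)\le1/2$ for every $a\ge1$.** Under $\mathbb P_0$ we have $V^*\ge\frac12$ and $\bar Y_a\le y$. Let $\bar\sigma_{t,a}$ be the average absolute posterior mean of arm $a$'s signs. By (7), the average regret is at least

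$$\frac{\rho\Delta}6\sum_{a\ge1}\mathbb E_0\sum_tw_{t,a}(1-\bar\sigma_{t-1,a}).$$

The summands are nonnegative. Stop the inner sum at the first time $\tau$ at which $\sum_{t\le\tau}w_{t,a}>b$, or at $T$ if there is none. The stopped total weight is at most $2b$, and it exceeds $b$ outside $E_a$.

Up to $\tau$, each sign of arm $a$ is observed at most $2b/(3N)$ times in expectation. Lemma 1 gives $\mathbb E_0\max_{t\le\tau}\bar\sigma_{t,a}\le1/8$. Each inner expectation is therefore at least $b/2-2b/8=b/4$. The regret is at least

$$\rho\Delta b(K-1)/24\ge c\rho\sqrt{NKT}\,d^{-1/4}.$$

**Case 2: $\mathbb P_0(E_a)>1/2$ for some $a\ge1$.** Generate arm $a$'s outcomes in size pair $j$ from a sequence of $\mathrm{Bernoulli}(\frac12+Y_{a,j})$ bits, complementing the bit in the minus segment. We first show that the initial $n$ bits of these sequences reveal little.

Code the bits of one sequence as $z_i=\pm1$. Given $Y_{a,j}=x$, their density relative to fair bits is $\prod_{i\le n}(1+2xz_i)$. Expand this product in the orthonormal monomials in $z$. The terms of degree at most $d$ have equal averages under $\zeta_0$ and $\zeta_1$. The squared $L^2$ distance between the two mixture densities is thus at most

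$$4\sum_{l>d}\binom nl(4M^2)^l\le4\sum_{l>d}\Big(\frac{ed}{9l}\Big)^l\le4e^{-d}.$$

Their total variation distance is at most $e^{-d/2}\le1/(20N)$. Accounting for all $N$ sequences and both conditionings, the laws of the initial bits under $\mathbb P_0$ and $\mathbb P_a$ are within $3/20$.

Let $U_t$ count the bits read from one sequence by time $t$. Round $t$ reads such a bit with conditional probability at most $w_{t,a}/(3N)$. Hence

$$\exp\Big(U_t-(e-1)\sum_{i\le t}\frac{w_{i,a}}{3N}\Big)$$

is a supermartingale. Since $b/(3N)\le n/6$, it follows that $\mathbb P_0(E_a,\ U_T>n)\le e^{-n/2}\le1/(20N)$.

Consider the event that $E_a$ holds and no sequence is read beyond bit $n$. It depends on $Y_a$ only through the initial bits, and all other randomness has the same law under both priors. Therefore

$$\mathbb P_a(E_a)\ge\frac12-\frac1{20}-\frac3{20}=\frac3{10}.$$

Under $\mathbb P_a$, consider the rule that shows arm $a$ with probability $\lambda/(1+\lambda)$ where its mean exceeds $\frac12$, and with probability $1/(1+\lambda)$ elsewhere. It shows arm 0 otherwise. This rule is private and gives

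$$V^*\ge\frac12+\frac\rho6\cdot\frac{\lambda}{1+\lambda}(\bar Y_a-y).$$

By (7), $V(\pi_t)\le\frac12+\frac\rho6w_{t,a}(\bar Y_a-y)$. On $E_a$, the sum $\sum_t[V^*-V(\pi_t)]$ is thus at least $\frac\rho6G(T/2-b)\ge\rho GT/24$. Outside $E_a$ it is nonnegative. Since $G\ge c/\sqrt{nd}$, the average regret is again at least $c\rho\sqrt{NKT}\,d^{-1/4}$.

As $N\asymp J$ and $d\asymp\log J$, this proves Theorem 2(b). ∎

## Appendix C. Regret of the screening strategy

Constants in this appendix depend on $D$. The assumptions give $\lambda-1\asymp\rho$ and $\rho\sqrt J\ge c\log J$. For bounded $J$, Theorem 3 follows from Theorem 1 and the classical lower bound. We therefore take $J$ large. Theorem 2(b) then applies and gives the lower bound, so only the upper bound remains.

Put $g=(\log J)^{-1/2}$ and $\nu_a=(p_s\mu_a(s))_s\in\mathbb R^J$. Then $V(\pi)=\sum_a\langle\pi(a|\cdot),\nu_a\rangle$. Define

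$$\varphi(z)=\max_{w\in[1,\lambda]^J}\langle w,z\rangle=\frac{\lambda+1}2\sum_sz_s+\frac{\lambda-1}2\|z\|_1,\qquad \|z\|_*=\max\{\varphi(z),\varphi(-z)\}.$$

The function $\varphi$ is subadditive. Every point of $\mathcal P$ satisfies $\langle\pi(a|\cdot),z\rangle\le u_a\varphi(z)$.

### C.1. Estimating the value of an arm

The next lemma is a high-probability form of the $\ell_1$ estimation results cited in Section 2.2.

**Lemma 2.** *Let $J^2\le n\le T$, and let $X_s\sim\mathrm{Poisson}(n\nu_s)$ be independent, with $\sum_s\nu_s\le1$. Suppose that numbers $q_s\ge\max\{\nu_s,1/J\}$ with $\sum_sq_s=2$ are known. For each fixed $\theta\in\mathbb R^J$, there is a statistic within $C\rho g\sqrt{J/n}$ of $\varphi(\nu-\theta)$ with probability at least $1-T^{-4}$.*

*Proof.* With probability at least $1-T^{-4}/2$, the statistic $\sum_sX_s/n$ is within $C\sqrt{(\log J)/n}\le C\rho g\sqrt{J/n}$ of $\sum_s\nu_s$. It remains to estimate $\|\nu-\theta\|_1$ to within $Cg\sqrt{J/n}$. Clipping $\theta_s$ to $[0,1]$ changes this norm by a known amount, so assume $\theta\in[0,1]^J$.

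Let $\Omega_s^2=n\log J/(10q_s)$ and

$$F_s=\frac2\pi\int_{1/n}^{\Omega_s}\frac{1-\operatorname{Re}\big[e^{-i\omega\theta_s}(1+i\omega/n)^{X_s}\big]}{\omega^2}\,d\omega.$$

*Bias.* We have $\mathbb E(1+i\omega/n)^{X_s}=e^{i\omega\nu_s}$ and $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$. So $\mathbb EF_s$ differs from $|\nu_s-\theta_s|$ by at most $1/n+2/\Omega_s$. These errors sum to at most $Cg\sqrt{J/n}$.

*Fluctuations.* For real $x$, $|\log(1+ix)-ix|\le x^2/2$. Consequently,

$$\big|(1+i\omega/n)^{X_s}-e^{i\omega\nu_s}\big|\le\Big(\omega\Big|\frac{X_s}n-\nu_s\Big|+\frac{X_s\omega^2}{2n^2}\Big)\exp\Big(\frac{X_s\omega^2}{2n^2}\Big).$$

Fix $r=\lceil17D\rceil$ and $\omega\le\Omega_s$. Since $nq_s\ge1$, Poisson moment bounds show that the first factor has $L^{2r}$ norm at most $C\omega\sqrt{q_s(\log J)/n}$. Since $r\omega^2/n^2\le1$, the Poisson generating function bounds the $L^{2r}$ norm of the second factor by $\exp(q_s\omega^2/n)\le J^{1/10}$.

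Hölder's and Minkowski's inequalities, together with $\log(n\Omega_s)\le C\log J$, give

$$\|F_s-\mathbb EF_s\|_{L^r}\le CJ^{1/5}\sqrt{q_s/n}.$$

By independence and the Marcinkiewicz–Zygmund inequality, $\sum_s(F_s-\mathbb EF_s)$ has $L^r$ norm at most $CJ^{1/5}/\sqrt n$. By Markov's inequality, its absolute value exceeds $g\sqrt{J/n}$ with probability at most $J^{-r/4}\le T^{-4}/2$. ∎

### C.2. An optimistic display rule

**Sampling.** Implement $(u,v)\in\mathcal P$ as follows. With probability $u_a$, show arm $a$ whatever the segment; call this a *pooled display*. With the remaining probability, choose an arm in proportion to $v_{\cdot,S_t}$.

We use data only from pooled displays. For each arm, these give i.i.d. pairs $(S,R)$. The vector with entry $R$ at $S$ and zeros elsewhere has mean $\nu_a$. Send odd-numbered observations to a test sample and even-numbered ones to a training sample. We may regard all these samples as independent infinite sequences drawn in advance.

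Let $\hat\nu_a$ be the mean of the $n_a$ training vectors seen so far. Define the width $c_a=C_1\rho\sqrt{J/n_a}$. For a fixed sample size $n$, the expected $\ell_1$ error is at most $\sqrt{J/n}$. Apply McDiarmid's inequality to this error and Hoeffding's inequality to the coordinate sum. For large $C_1$, a union bound gives, with probability at least $1-T^{-2}$,

$$\|\hat\nu_a-\nu_a\|_*\le c_a\quad\text{for all arms and all sample sizes }1\le n_a\le T. \tag{8}$$

**The rule.** Given a set $W$ of arms, the *optimistic rule* maximizes

$$\sum_a\langle\pi(a|\cdot),\hat\nu_a\rangle+2\sum_au_ac_a$$

over points of $\mathcal P$ supported on $W$. We choose a maximizer that uses at most $J$ arms. One exists because rescaling the rows of any maximizer is a linear program with $J$ equality constraints, which has a basic optimal solution. For the same reason, we can fix a point $(u^*,v^*)$ of value $V^*$ whose support $B$ has $|B|\le J$. Denote its rule by $\pi^*$.

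Write $\pi_t$ for the optimistic rule, $O_t$ for its objective value, and $e_t=\sum_au_{t,a}c_a$. On (8), every point supported on $W$ satisfies

$$V(\pi)+\sum_au_ac_a\le O_t\le V(\pi_t)+3e_t. \tag{9}$$

Linear programming duality gives $\theta\in\mathbb R^J$ with $\sum_s\theta_s=O_t$ and $\varphi(\hat\nu_a-\theta)+2c_a\le0$ for all $a\in W$. On (8), this implies

$$\varphi(\nu_a-\theta)\le0\quad\text{for all }a\in W. \tag{10}$$

Finally, $e_t$ is the conditional mean of the width of the arm that receives a pooled display in round $t$, counted as zero if there is none. Each value of $n_a$ occurs at no more than two pooled displays of arm $a$. By Cauchy–Schwarz, over $n$ rounds that use at most $k$ arms, these realized widths sum to at most

$$C\rho\sqrt{Jkn}. \tag{11}$$

### C.3. The strategy

1. **Initialization.** Give each arm $4J^2$ pooled displays. Let $q_s$ be $1/J$ plus the frequency of segment $s$ among the training observations.

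2. **Experimentation with all arms.** Use the optimistic rule on all arms for $\lceil gT\rceil$ visitors. Let $\epsilon$ be the smallest $e_t$ in this phase, and let $W_0$ be the support of a rule attaining it. Let $\bar n_a$ and $\bar c_a$ be the counts and widths at the end of the phase.

3. **Preparation of the tests.** For each arm, independently draw $N_a\sim\mathrm{Poisson}(\bar n_a/2)$. Count the clicks by segment among its first $N_a$ test observations. These counts are independent Poisson variables, so Lemma 2 estimates $\varphi(\nu_a-\theta)$ with error at most $d_a=C_2g\bar c_a$. The test *flags* $a$ at $\theta$ if the estimate exceeds $d_a$. If $N_a>\bar n_a$, the arm is never flagged.

4. **Screening.** Let $W$ consist of $W_0$ and $\lceil g^3K\rceil$ independent uniform draws from the arms. Use the optimistic rule on $W$ for the remaining visitors. Whenever its solution has $e_t\le g\epsilon$ and fewer than $J+1$ audits have occurred, perform an *audit* before serving the visitor. An audit tests every arm outside $W$ at the current dual vector $\theta$, adds all flagged arms to $W$, and solves the program again.

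Every rule lies in $\mathcal P$ and is chosen before the visitor arrives. The strategy is therefore private.

### C.4. The regret bound

**The tests are accurate.** Hoeffding's inequality and a Poisson tail bound give $q_s\ge p_s$ for all $s$ and $N_a\le\bar n_a$ for all $a$, except with probability $T^{-2}$.

The audits reuse test data, so their query points need attention. Fix an arm $a$, and consider a second run with the same randomness in which $a$ is never flagged. Its query points, as well as $\bar n_a$ and $q$, are determined without using $a$'s test sample or $N_a$. Lemma 2 therefore applies at each of its at most $J+1$ query points.

The actual run has the same query points up to and including the first audit that flags $a$. After that audit, $a$ is not tested again. A union bound over arms shows that all tests performed are accurate, except with probability $K(J+1)T^{-4}$. When they are accurate, a flagged arm has $\varphi(\nu_a-\theta)>0$, and a tested arm that is not flagged has $\varphi(\nu_a-\theta)\le2d_a$.

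**The set $W$ stays small.** Consider the sets $\{a:\varphi(\nu_a-\theta)>0\}$ as $\theta$ ranges over $\mathbb R^J$. The hyperplanes $\theta_s=\nu_a(s)$ divide $\mathbb R^J$ into at most $(K+1)^J$ boxes. On each box the $K$ functions are affine, so they produce at most $(K+1)^J$ positivity patterns. There are thus at most $(K+1)^{2J}$ such sets.

The random draws in Step 4 miss a fixed set of size $k$ with probability at most $e^{-g^3k}$. Except with probability $T^{-2}$, every such set that they miss has size at most $CJ(\log J)/g^3$. By (10), the arms flagged in an audit lie in a missed set. Hence, throughout the experiment,

$$|W|\le J+\lceil g^3K\rceil+CJ^2(\log J)/g^3\le Cg^3K, \tag{12}$$

where the last step uses $K\ge J^2(\log J)^4$.

All the events above, including (8), hold together with probability $1-O(T^{-2})$. We work on their intersection until the last step.

**The audits find a good set.** Let $V(W)$ be the best value of a private rule supported on $W$. Apply (9) to $(u^*,v^*)$ in the round that defines $\epsilon$. Since $V(\pi_t)\le V^*$ and widths only decrease,

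$$V^*-V(W_0)\le3\epsilon,\qquad \sum_au^*_a\bar c_a\le3\epsilon. \tag{13}$$

Suppose that all $J+1$ audits occur. An arm is flagged at most once and $|B|\le J$, so some audit flags no arm of $B$. At that audit, (10) and the accuracy of the tests give $\varphi(\nu_a-\theta)\le2d_a$ for every $a\in B$. Therefore

$$V^*=\sum_s\theta_s+\sum_{a\in B}\langle\pi^*(a|\cdot),\nu_a-\theta\rangle\le O_t+2\sum_au_a^*d_a\le V(W)+(3+6C_2)g\epsilon.$$

The last inequality uses (9), (13) and $e_t\le g\epsilon$. It remains true as $W$ grows.

**Summing the regret.** A visitor in Step 4 is served in one of two situations.

- Fewer than $J+1$ audits have occurred. Then $e_t>g\epsilon$, and (9) and (13) give $V^*-V(\pi_t)\le3\epsilon+3e_t\le6e_t/g$.
- All audits have occurred. Then $V^*-V(\pi_t)\le Cg\epsilon+3e_t$.

By (11), Step 2 has $\mathbb E\sum_te_t\le C\rho\sqrt{gJKT}$, and hence $\mathbb E\epsilon\le C\rho\sqrt{JK/(gT)}$. By (11) and (12), Step 4 has $\mathbb E\sum_te_t\le C\rho\sqrt{g^3JKT}$. In this last bound we use (11) with $k=K$ on the exceptional event, whose probability is $O(T^{-2})$. That event also adds $O(1/T)$ to the regret itself.

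Initialization costs at most $4KJ^2\le4\sqrt{KT}\le C\rho\sqrt{gJKT}$. Altogether,

$$L(T)\le C\rho\Big[\sqrt{gJKT}+\frac1g\sqrt{g^3JKT}+gT\sqrt{\frac{JK}{gT}}\Big]=\frac{3C\rho\sqrt{JKT}}{(\log J)^{1/4}}.$$

This proves Theorem 3. ∎
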